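# Errors versus Erasures in Robust Low-Rank Matrix Completion: Exact Sampling Conditions and Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine exactly which deterministic sampling patterns allow a generic rank-$r$ matrix to be recovered when $s$ observed entries are noisy. The pattern must stay uniquely completable after any $s$ erasures and finitely completable after any $s+1$. This condition is necessary even for generic noise, and it is sufficient for every noise that has finite mutual information with the matrix. For noise independent of the matrix, polynomially many bits of the data suffice to locate the errors. We then show that errors are computationally much harder than erasures. For every $r\ge2$, the condition is coNP-hard to verify. Locating the noise is NP-hard even when the matrix has Gaussian factors and erasures can be filled in by linear algebra. Under the planted clique conjecture, this stays hard when the number of errors is an arbitrarily small constant fraction of what the pattern tolerates. For $r=1$, both problems take polynomial time.

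## I. Introduction

Robust matrix completion asks for a low-rank matrix given some of its entries, a few of which are wrong. Most guarantees assume random sampling and an incoherent matrix [2]–[4]. Here the sampling pattern is arbitrary and fixed, and the matrix is generic. We ask how much noise a given pattern can correct, and whether an efficient algorithm can correct that much.

Without noise, deterministic patterns have been studied through rigidity, matroids and Grassmannians [5]–[8]. Ashraphijuo, Aggarwal and Wang [1] added sparse noise with generic values. They showed that $s$ such errors can be corrected if a combinatorial test for unique completability from [7] is passed after any $s+1$ entries are removed. Their condition is only sufficient, and it says nothing about structured noise such as a constant offset. They also asked for efficient algorithms that come close to their bounds.

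We give a necessary and sufficient condition (Theorem 1). It covers arbitrary noise values, even values chosen by an adversary who knows the matrix to any finite precision. It also holds in a quantitative form with polynomially many bits (Theorem 3). For generic noise, the sufficiency is essentially the argument of [1]. The extension to arbitrary values uses the invariance of rank under row and column scaling. Related effects in coding theory are algebraic manipulation detection [9] and the weakness of myopic adversaries [10].

When the rank is unknown, [1] and [11] estimate it on patterns that are finitely completable. We show that a single redundant noiseless entry is enough, and is also needed (Theorem 2). No bound on the number of errors has to be known.

Finally, we answer the algorithmic question of [1] in the negative for deterministic patterns and guarantees that hold for almost every noise value, under standard complexity assumptions (Theorems 4 and 5). Earlier hardness results for completion and robust PCA [12], [13] encode a hard problem in the values of the matrix. In our instances the matrix has Gaussian factors, noiseless completion is easy, and each column has at most one noisy entry. The last combinatorial step adapts the classical reduction from cliques to short circuits of transversal matroids [14].

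Section II sets up the model. Section III gives the exact condition, and Section IV treats unknown rank and column-wise noise. Section V treats finite precision. Sections VI and VII give the computational limits, and Section VIII concludes.

## II. Model and Notations

Let $X=UV^T\in\mathbb R^{d\times N}$, where $U$ and $V$ have rows $u_i,v_j\in\mathbb R^r$ and $1\le r<\min(d,N)$. Put $n=dN$ and $\theta=(U,V)$. "Almost every $X$" refers to Lebesgue measure on $\theta$, or equivalently to volume on the manifold of rank-$r$ matrices. We call $X$ *Gaussian* if the coordinates of $\theta$ are independent standard normal variables.

A pattern $\Omega$ is a set of positions, and $A_T$ is the restriction of a matrix $A$ to a set of positions $T$. The data are $Y=(X+W)_\Omega$, where the noise $W$ is supported in $\Omega$.

Let $\mathcal V_k(T)\subseteq\mathbb C^T$ be the Zariski closure of $\{A_T:\operatorname{rank}A\le k\}$, and let $\rho_k(T)$ be its dimension. Then $\rho_k$ is the rank function of a matroid [6], whose circuits we call *$k$-circuits*. We omit $k$ when $k=r$. The number $\rho(T)$ is the generic rank of the Jacobian of $\theta\mapsto X_T$.

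An entry $e\in T$ is *redundant in $T$* if $\rho(T\setminus e)=\rho(T)$, that is, if it lies in a circuit contained in $T$. The set $T$ is *finitely completable* if $\rho(T)=r(d+N-r)$. It is *uniquely completable* if, for almost every $X$, no other real matrix of rank at most $r$ agrees with $X$ on $T$.

**Definition 1.** A pattern $\Omega$ *tolerates $s$ errors* if $\Omega\setminus F$ is uniquely completable whenever $|F|\le s$, and finitely completable whenever $|F|\le s+1$.

Absolute positive constants are written $c_0,c_1,\dots$.

## III. Exact Sampling Conditions for Completion with Noisy Entries

The following lemma shows that a noisy entry cannot hide among redundant ones, whatever its value.

**Lemma 1.** Fix $W$. For almost every $X$ and every $T\subseteq\Omega$ with $Y_T\in\mathcal V(T)$, we have $W_e=0$ for all $e$ that are redundant in $T$.

*Proof.* There are finitely many sets $T$. Fix one, put $\mathcal V=\mathcal V(T)$, and suppose that $X_T+W_T\in\mathcal V$ for a set of $\theta$ of positive measure. If a polynomial $P$ vanishes on $\mathcal V$, then $P(X_T+W_T)$ is a polynomial in $\theta$ that vanishes on this set, hence identically. Thus $W_T$ belongs to
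$$L=\{w\in\mathbb C^T:\mathcal V+w\subseteq\mathcal V\}.$$

The set $L$ is closed under addition, and under every invertible linear map that preserves $\mathcal V$. These maps include multiplication by nonzero scalars, so $L$ is a linear subspace. They also include doubling one row or one column.

Let $e=(i,j)\in T$ with $W_e\ne0$. Double row $i$ of $W_T$ and subtract $W_T$. Then do the same to the result with column $j$. This isolates the entry $e$, so $L$ contains the coordinate axis of $e$. Hence $\mathcal V$ is a cylinder in that direction, and $\rho(T)=\rho(T\setminus e)+1$. ∎

**Theorem 1 (Exact Condition for Robust Completion).** For $s\ge1$, the following are equivalent.

(i) $\Omega$ tolerates $s$ errors.

(ii) For every $W$ with at most $s$ nonzero entries and almost every $X$, the only real matrix of rank at most $r$ that differs from $Y$ in at most $s$ observed entries is $X$.

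(iii) Some measurable decoder returns $X$ from $Y$ for every noise support of size at most $s$ and almost every pair $(X,W)$ with that support.

*Proof.* Assume (i). Let $X'$ have rank at most $r$ and agree with $Y$ on $T$, where $|\Omega\setminus T|\le s$. Every entry of $T$ is redundant, so $W_T=0$ by Lemma 1. Then $X'_T=X_T$, and unique completability gives $X'=X$. This proves (ii), which implies (iii) by Fubini's theorem.

Assume (iii). Let $|F|\le s$ and $T=\Omega\setminus F$. Change variables from $W_F$ to $Y_F$. By Fubini's theorem we can fix $Y_F$ so that the decoder, now a function of $X_T$ alone, returns $X$ outside a null set $\mathcal N$. We include all matrices of rank below $r$ in $\mathcal N$.

If $T$ were not finitely completable, the map $X\mapsto X_T$ would have constant rank and positive-dimensional fibers near a generic matrix. The decoder is correct at no more than one point of each fiber, a contradiction. So this map is an immersion almost everywhere, and for almost every $X$ the point $X_T$ lies outside the image of $\mathcal N$. The decoder must then return every completion of $X_T$, so the completion is unique.

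Now let $|F|=s+1$, and suppose that $T=\Omega\setminus F$ is not finitely completable. Take distinct $e,f\in F$. Both $T\cup e$ and $T\cup f$ are finitely completable. Near a generic matrix, both $(z,X_e)$ and $(z,X_f)$ are therefore local coordinates, where $z$ parametrizes $X_T$.

Nearby data $(z,Y_F)$ have two explanations. One is the matrix with coordinates $(z,X_e=Y_e)$ and noise on $F\setminus e$. The other is the matrix with coordinates $(z,X_f=Y_f)$ and noise on $F\setminus f$. Each explanation depends on $(z,Y_F)$ through a local diffeomorphism, so the decoder must return both matrices for almost all such data. But entry $e$ of the first matrix equals $Y_e$, while the second matrix does not depend on $Y_e$. This contradiction proves (i). ∎

**Remark 1.** Let $\theta$ have a density and let $W$ be random. By Fubini's theorem, Lemma 1 and statement (ii) hold almost surely whenever the law of $(X,W)$ is absolutely continuous with respect to the product of its marginals. This includes every $W$ with $I(X;W)<\infty$. It also includes every rational-valued $W$, however it depends on $X$. For unrestricted dependence, the usual minimum-distance argument requires unique completability after $2s$ erasures.

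**Remark 2.** Lemma 1 and the implication (i) ⇒ (ii) use only a polynomial parametrization and invariance under rescaling slices. They hold with the same proofs for tensors of bounded CP, Tucker or tensor-train rank, where an entry is isolated by one doubling in each mode.

## IV. Sampling Conditions for Unknown Rank and Noise in Each Column

We now assume that neither $r$ nor $s$ is given. Call a $k$-circuit $C\subseteq\Omega$ *consistent* if $Y_C\in\mathcal V_k(C)$. This is a property of the data alone.

**Theorem 2 (Rank Estimation and Blind Completion).** Fix any $W$, and let $\Omega_0$ be the set of noiseless observed entries. For almost every $X$:

(i) no $k$-circuit with $k<r$ is consistent;

(ii) an $r$-circuit is consistent if and only if it lies in $\Omega_0$.

Hence, if $\Omega_0$ has a redundant entry, then $r$ is the least $k$ with a consistent $k$-circuit. If the redundant entries of $\Omega_0$ form a uniquely completable set, then the data also determine $X$. If $\Omega_0$ has no redundant entry, then no test distinguishes rank $r$ from rank $r+1$ for almost every matrix and almost every noise on $\Omega\setminus\Omega_0$.

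*Proof.* Statement (ii) follows from Lemma 1. It shows that the union of the consistent $r$-circuits is the set of redundant entries of $\Omega_0$.

Suppose that a $k$-circuit $C$ with $k<r$ is consistent for a set of $X$ of positive measure. As in Lemma 1, $\mathcal V_r(C)+W_C\subseteq\mathcal V_k(C)$. Both varieties are closed cones, so scaling $W_C$ to zero gives $\mathcal V_r(C)\subseteq\mathcal V_k(C)$. Changing one entry raises the rank by at most one. Hence $\mathcal V_k(C)$ is invariant under changing any coordinate, and it equals $\mathbb C^C$. This is impossible for a circuit, which proves (i).

If $\Omega_0$ has no redundant entry, then $(\theta,W)\mapsto Y\in\mathbb R^\Omega$ is a submersion at a generic point. It remains one in the rank-$(r+1)$ model, at that point padded with zero factors. So under both models $Y$ has a positive density on a common open set. ∎

**Remark 3.** No pattern corrects every support that has one noisy entry per column, since such a support can cover a whole row. The column-wise guarantee in [1, Theorem 6] therefore needs a hypothesis on the support, and Theorem 2 supplies one. Once the other columns satisfy it, a further column with $g$ noisy entries is recovered from $r+g+1$ observations, because its $r+1$ noiseless entries are all redundant.

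## V. Sampling Conditions at Finite Precision

The general bound on the degree of $\mathcal V(C)$ is exponential, so Lemma 1 might seem to require exponentially many digits. We show that it does not. The next lemma follows from the inequality of Carbery and Wright [15], because a top-degree coefficient is a lower bound for the Gaussian $L^2$ norm of a polynomial.

**Lemma 2.** Let $Q$ be a real polynomial of degree $\Delta\ge1$ with a top-degree coefficient of modulus at least $\mu>0$. For standard Gaussian $\theta$ and $0<\delta<1$,
$$\Pr\left(|Q(\theta)|\le\mu\,(\delta/(c_1\Delta))^\Delta\right)\le\delta .$$

We also use a weak form of the tube estimate of Basu and Lerario [16].

**Lemma 3.** Let $Z\subset\mathbb R^m$ be the zero set of a nonzero polynomial of degree at most $\Delta$. In a ball of radius $B\ge1$, the points within distance $\sigma\le1$ of $Z$ have volume at most $(c_2m\Delta B)^m\sigma$.

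**Theorem 3 (Locating the Noise at Finite Precision).** Let $X$ be Gaussian, fix any $W$, and let $\beta\ge n$. With probability at least $1-2^{-\beta}$,
$$\min\{1,|W_e|\}\le 2^{c_0n\beta}\,\|Y_T-X'_T\|_\infty \tag{1}$$
for all $T\subseteq\Omega$, all $e$ redundant in $T$, and all real $X'$ of rank at most $r$. If $W$ is random and $I(X;W)\le I$ bits, the same holds with probability at least $1-(I+1)/\beta$.

*Proof.* Fix a circuit $C$ with $W_C\ne0$, and put $m=|C|$. The variety $\mathcal V(C)$ is a hypersurface with a real quadratic parametrization, so its degree is at most $2^m$ by Bézout's theorem. Let $Z$ be its set of real points. Let $e=(i,j)$ carry the largest error in $C$, and put $\mu=\min\{1,|W_e|\}$. There are at most $2^n$ circuits, so it suffices to prove
$$\Pr(\operatorname{dist}(Y_C,Z)\le\sigma)\le2^{-2\beta}\quad\text{for }\sigma=\mu2^{-c_3n\beta}. \tag{2}$$

Let $w$ be the restriction of $W_C$ to row $i$, divided by $-2\max\{1,|W_e|\}$. Then $\|w\|_\infty=|w_e|=\mu/2$. For $\tau\in[0,1]$, define
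$$\Psi(\theta,\tau)=X_C+W_C+\tau w .$$
Multiply row $i$ by $\xi=1-\tau/(2\max\{1,|W_e|\})\in[1/2,1]$. This preserves $Z$, does not increase distances, and turns $W_C$ into $W_C+\tau w$. The density of $\xi u_i$ is at most $2^r$ times that of $u_i$. Hence, for uniformly distributed $\tau$,
$$\Pr(\operatorname{dist}(Y_C,Z)\le\sigma)\le2^r\Pr(\operatorname{dist}(\Psi(\theta,\tau),Z)\le\sigma). \tag{3}$$

The set $C\setminus e$ is independent. So there is a set $J$ of $m-1$ coordinates of $\theta$ with $\det(\partial X_{C\setminus e}/\partial\theta_J)\not\equiv0$. The Jacobian determinant of $\Psi$ in the variables $(\theta_J,\tau)$ is
$$Q(\theta)=\sum_f\pm w_f\,\omega_f(\theta),\qquad \omega_f=\det(\partial X_{C\setminus f}/\partial\theta_J),$$
where $f$ runs over the entries of $C$ in row $i$.

Each $\omega_f$ has integer coefficients and is homogeneous of degree $m-1$. It is also homogeneous in $v_j$. Its degree in $v_j$ is the number of entries of $C\setminus f$ in column $j$, minus the number of coordinates of $v_j$ in $J$. This degree is smaller by one for $f=e$ than for any other $f$. So no monomial of $\omega_e$ cancels, and $Q$ has a top-degree coefficient of modulus at least $\mu/2$.

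Put $\delta=2^{-3\beta}/3$. By Lemma 2 and a Gaussian tail bound, outside an event of probability $2\delta$ we have $|Q|\ge\mu2^{-O(n\beta)}$ and $\|\theta\|_\infty=O(\sqrt\beta)$. Then $\Psi$ lies in a ball of radius $O(\beta^3)$ about $W_C$.

Fix the coordinates outside $J$. The density of $(\theta_J,\tau)$ is at most $1$. By Bézout's theorem, each point has at most $2^m$ preimages under $\Psi$ with $Q\ne0$. The area formula and Lemma 3 therefore give
$$\Pr(\operatorname{dist}(\Psi,Z)\le\sigma)\le2\delta+2^{O(n\beta)}\sigma/\mu\le3\delta$$
for large $c_3$. With (3), this proves (2).

For random $W$, failure has probability at most $2^{-\beta}$ under the product of the marginals. If it has probability $p$ under the joint law, the data-processing inequality gives $I\ge p\beta-1$. ∎

Suppose that $\Omega$ tolerates $s$ errors, and that discarding $s$ entries leaves data within $2^{-b}$ of a rank-$r$ matrix, where $b>c_0n\beta$. By (1), every error larger than $2^{c_0n\beta-b}$ has been discarded. Errors thus become erasures at the cost of polynomially many bits.

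## VI. Complexity of Verifying the Sampling Conditions

Fix $r\ge2$. Let $G$ be a graph, with loops allowed, and let $\kappa\ge1$ be an integer. An edge set $S$ is *dense* if $|S|>\kappa|V(S)|$, where $V(S)$ is its set of endpoints. It is *sparse* if it has no dense subset.

We turn $G$ into a pattern, using integers $t,\lambda\ge1$. At most one edge $e_0$ may be marked as *protected*. The pattern consists of fully observed submatrices, called *blocks*, and a few *extra entries*.

1. Create *anchor* rows $a_0,\dots,a_{r-2}$ and one row for each edge.
2. For each non-isolated vertex, create $\kappa$ *checks*. If its incident edges are $e_1,\dots,e_m$, each check has its own new rows $p_1,\dots,p_m$, and we put $p_0=a_0$. We call $p_m$ its *output*.
3. For each check and each $1\le l\le m$, create a *gate block* on the $r+1$ rows $p_{l-1},e_l,a_1,\dots,a_{r-2},p_l$.
4. Create a *core block* on the anchors, the outputs and the row of the protected edge.
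5. Give every block $r+t$ private rows. This fixes $d$. Give every block $(r+1)d+t$ private columns, and let $r-1$ *common* columns belong to all blocks.
6. For each edge, add $\lambda$ further columns to the core block. In each of them, also observe the row of that edge. These are the extra entries of the edge.

Call a polynomial *tame* if it has integer coefficients of size at most $2^{n^{O(1)}}$ and degree $n^{O(1)}$. A rational function is tame if it is a quotient of tame polynomials. Tameness is preserved by substitution and by determinants of polynomial size, applied a bounded number of times.

**Lemma 4.** Let $|F|\le t$, and let $S$ be the set of unprotected edges whose extra entries all lie in $F$. If $S$ is sparse, then $\Omega\setminus F$ is uniquely completable. In that case the completion is found by linear algebra, and its entries are tame functions of the data. If $S$ is not sparse, then $\Omega\setminus F$ is not finitely completable.

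*Proof.* Let $X$ be generic. Each gate gives a relation
$$u_{p_l}=\alpha_lu_{p_{l-1}}+\alpha'_lu_{e_l}+\sum_{k=1}^{r-2}\gamma_{lk}u_{a_k}. \tag{4}$$
Replacing each $u_{p_l}$ by its $r$ coefficients is a birational change of variables. So all these coefficients are algebraically independent.

Define a matrix $A$ with one row per check and one column per edge. In the row of a check, the entry for $e_l$ is $\alpha'_l\prod_{k>l}\alpha_k$, and the entries for other edges are zero. The nonzero entries of $A$ are algebraically independent. By Hall's theorem, a set of columns of $A$ is linearly independent exactly when the corresponding edge set is sparse.

Let $h\ne0$ be the generalized cross product of the vectors $v_j$ of the common columns. It is orthogonal to these vectors and to no other $v_j$.

Suppose that $X'=U'V'^T$ has rank at most $r$ and agrees with $X$ on $\Omega\setminus F$. Each block has $r$ private rows $I$ and $r$ private columns $J$ that avoid $F$. The identity
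$$X'_{ij}=X'_{iJ}(X'_{IJ})^{-1}X'_{Ij} \tag{5}$$
shows that $X'=X$ on every block. We may therefore choose the factors of $X'$ to equal those of $X$ on the core rows and columns. The common columns then give $u'_i=u_i+\phi_ih$ for scalars $\phi_i$, which vanish on the core rows.

Every block has rank $r$, so each linear relation among its rows holds for $U'$ as well as for $U$. Hence $\phi$ satisfies these relations, including (4). Since $\phi$ vanishes on anchors and outputs, its restriction to the edges lies in $\ker A$. The surviving extra entries force $\phi_e=0$ for $e\notin S$.

If $S$ is sparse, then $\phi$ vanishes on the edges, and hence on all rows. Thus $U'=U$, and the blocks give $V'=V$. This argument computes $X$ in a bounded number of rounds of solving linear systems, so Cramer's rule gives tame formulas.

For the converse, take any $\phi\in\ker A$. Set it to zero on the anchors and private core rows, and extend it to the rows $p_l$ by (4). It vanishes on the outputs. For each gate there is a unique $g\in\mathbb R^r$ with $\phi_i=u_i^Tg$ on its $r+1$ shared rows. Use the same formula on its private rows. For small $\eta$, put
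$$u'_i=u_i+\eta\phi_ih,\qquad v'_j=(I+\eta gh^T)^{-1}v_j\ \text{ for the columns of that gate}, \tag{6}$$
and keep the core columns fixed. This is consistent on the common columns, since $h^Tv_j=0$ there.

The deformation (6) preserves every gate block. In a core column $j$, it changes entry $(i,j)$ by $\eta\phi_ih^Tv_j$. If $S$ is not sparse, choose a nonzero $\phi\in\ker A$ supported on $S$. Then (6) is a nonconstant curve of completions of $X_{\Omega\setminus F}$. ∎

We next compare these patterns with the hypothesis of [1, Theorem 2]. A column with observed rows $x_1<\dots<x_l$ *offers* the sets $\{x_1,\dots,x_r,x_k\}$ for $r<k\le l$. We say that a pattern *passes the test for $s$* if every column has at least $r+s+1$ entries and, after any $s+1$ entries are removed, distinct columns offer the following two families:

- $r(d-r)$ sets, any $m\ge1$ of which cover at least $m/r+r$ rows;
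- $d-r$ sets, any $m\ge1$ of which cover at least $m+r$ rows.

**Lemma 5.** Let $s<t$, and suppose that every set of at most $s+1$ unprotected edges is sparse. Then $\Omega$ tolerates $s$ errors. If $\lambda=r+1$ and the core rows are listed first, then $\Omega$ also passes the test for $s$.

*Proof.* The first claim follows from Lemma 4. For the second, note that every column has at least $r+t$ entries. Remove any $s+1$ entries. Each offered set supports one linear relation among the rows of $U$. The sets offered by an untouched private column span all relations of its block.

Fix $k\le r+1$. Take the relations of all blocks. For each unprotected edge whose $k$-th extra column is untouched, add the relation between its row and $r$ core rows offered by that column.

A vector that satisfies all these relations can be made zero on the core rows by subtracting a vector in the column space of $U$. Its restriction to the edges then lies in $\ker A$ and is supported on at most $s+1$ unprotected edges. So the vector is zero. The relations therefore have rank $d-r$, and we choose a basis among them.

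There are enough untouched private columns to take all $r+1$ bases from distinct columns. Any $m$ independent relations involve at least $m+r$ rows. So one basis gives the second family. The other $r$ bases give the first, since among any $m$ of their sets at least $m/r$ come from a single basis. ∎

The following lemma restates the main theorem of Manurangsi [17].

**Lemma 6.** Assume the exponential time hypothesis (ETH), and put $\epsilon=\nu^{-1/(\log\log\nu)^{c_4}}$. Given a simple graph on $\nu$ vertices and an integer $k$, no polynomial-time algorithm distinguishes the case where there is a $k$-clique from the case where every $k$ vertices span at most $\epsilon\binom k2$ edges.

**Theorem 4 (Hardness of Verification).** Fix $r\ge2$.

(i) Deciding whether $\Omega$ tolerates $s$ errors is coNP-hard. The complementary problem is W[1]-hard with parameter $s$.

(ii) Under ETH, the largest number of errors that $\Omega$ tolerates cannot be approximated in polynomial time within a factor $n^{1/(\log\log n)^{c_5}}$.

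*Proof.* Take $\lambda=1$ and no protected edge. By Lemma 4, for $s<t$ the pattern tolerates $s$ errors if and only if every dense set has at least $s+2$ edges.

(i) Deciding whether a simple graph has a clique of odd size $k\ge3$ through a given vertex $x$ is NP-hard and W[1]-hard. This follows from the clique problem by adding one or two universal vertices. Add a loop at $x$, and put
$$\kappa=(k-1)/2,\qquad s=\kappa k,\qquad t=s+1.$$

A dense set without the loop has more than $k$ vertices, and hence at least $\kappa(k+1)+1\ge s+2$ edges. So a dense set with at most $s+1$ edges contains the loop. It has $m\le k$ vertices and at least $\kappa m$ other edges. This forces $m=k$, and those edges form a clique through $x$. Conversely, such a clique together with the loop is a dense set of $s+1$ edges.

(ii) In Lemma 6 we may assume $k\ge8$ and $\epsilon<1/4$. Put $\kappa=\lfloor k/2\rfloor-1\ge k/4$ and $t=\nu^3$. A $k$-clique contains a dense set of $\kappa k+1$ edges.

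In the other case, let a dense set have $m$ vertices. Then $m>2\kappa$, so the set has more than $k^2/8$ edges, which rules out $m\le k$. Averaging over $k$-subsets of its vertices gives $\kappa m<\epsilon m^2/2$. Hence it has more than $\kappa k/(2\epsilon)$ edges. The tolerances in the two cases differ by a factor of order at least $1/\epsilon$, and $n$ is polynomial in $\nu$. ∎

## VII. Complexity of Completion with Noisy Entries

A decoder does not have to verify the sampling condition, so Theorem 4 does not rule out efficient decoding. We now rule out even a weak form of it.

**Definition 2.** An *efficient locator* for a class of pairs $(\Omega,s)$ is a randomized algorithm that receives $\Omega$, $s$ and a precision $b$, queries binary digits of $Y$, and stops in time polynomial in $n$ and $b$. For each pair in the class and each $b$, there must be a set of $\theta$ of Gaussian measure at least $1/2$ on which the following holds. For every support $F$ with $|F|\le s$ and almost every $W\in[-1,1]^F$, with probability at least $2/3$ it outputs a set $\widehat F$ of at most $s$ entries outside which $Y$ is within $2^{-b}$, entrywise, of a real matrix of rank at most $r$.

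An algorithm that recovers $X$ to prescribed accuracy gives a locator, by comparing its output with $Y$. Without the time limit, a locator exists that reads only $b+O(1)$ fractional digits of each entry and tries all supports. So the obstruction below is computational.

**Lemma 7.** Let $\Omega$ be built with a protected edge $e_0$, and let $s=\lambda s_0$ and $t\ge s+\lambda$. Suppose that $e_0$ lies in a minimal dense set of at most $s_0+1$ edges. If $(\Omega,s)$ belongs to a class with an efficient locator, then a randomized polynomial-time algorithm finds a dense set of at most $s_0+1$ edges with probability at least $1/5$.

*Proof.* We may assume that $n$ is large. Draw a Gaussian $\theta$, and let $\eta=2^{-n^c}$ for a large constant $c$. Form $Y$ from $X_\Omega$ by adding $\eta h^Tv_j$ to entry $(e_0,j)$ for every core column $j$. Polynomially many digits of $Y$ can be sampled in polynomial time, with negligible error.

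Run the locator with $b=n^{c'}$, where $c'$ is much larger than $c$. Let $S$ be the set of unprotected edges whose extra entries all lie in $\widehat F$. Then $|S|\le s_0$. Search for a dense subset of $S\cup\{e_0\}$ by bipartite matching.

*Step 1: $Y$ is a valid input with constant probability.* Let $S_0$ be the minimal dense set in the hypothesis. Its columns form a circuit of $A$, so there is a unique $\phi\in\ker A$ supported on $S_0$ with $\phi_{e_0}=1$. Let $\Phi_\eta(\theta)$ be the factors given by (6), and let $X'$ be their product. The algorithm does not know $S_0$ or $X'$. By construction, however,
$$Y=(X'+W)_\Omega,$$
where $W$ is supported on the at most $s$ extra entries of $S_0\setminus\{e_0\}$.

The map $\Phi_\eta$ preserves $h$ and all block relations, and hence also $\phi$. So $\Phi_{-\eta}$ is its inverse as a rational map. Its coordinates are tame functions of $(\theta,\eta)$ whose denominators are not identically zero at $\eta=0$, and $\Phi_0$ is the identity.

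By Lemma 2, there is a set $\mathcal B$ of Gaussian measure at least $0.99$ on which $\|\theta\|_\infty\le n$ and these denominators, at $\eta=0$, have modulus at least $2^{-n^{O(1)}}$. For large $c$, the map $\Phi_{-\eta}$ and its derivative are within $2^{-n}$ of those of the identity on $\mathcal B$.

Let $\mathcal G$ be the set in Definition 2. By a change of variables, $\Phi_{-\eta}(\mathcal G\cap\mathcal B)$ has Gaussian measure at least $0.4$. For almost every $\theta$ in this set, the factors of $X'$ lie in $\mathcal G$ and $\|W\|_\infty<1$.

The locator is allowed to fail on a null set of noise values, which may contain $W$. However, it reads boundedly many digits, and almost surely no entry of $Y$ is a dyadic rational. So it behaves identically for all noise values in a neighborhood of $W$, and its guarantee applies to almost all of them. Hence, with conditional probability at least $2/3$, the data outside $\widehat F$ are within $2^{1-b}$ of a matrix of rank at most $r$.

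*Step 2: such an output reveals a dense set.* Fix a set $\widehat F$ of at most $s$ entries for which $S\cup\{e_0\}$ is sparse, and fix a private core column $j_0$. We have two tame formulas for entry $(e_0,j_0)$ of a generic rank-$r$ matrix. Neither uses an entry of $\widehat F$.

- The formula $f_1$ comes from Lemma 4, applied to the pattern in which $e_0$ is unprotected, after removing $\widehat F$ and the extra entries of $e_0$. It uses no entry on which $Y$ differs from $X$.
- The formula $f_2$ is (5) in the core block. Its denominator uses only private rows.

The core block of $Y$ has rank $r$, so
$$f_2(Y)-f_1(Y)=\eta\,h^Tv_{j_0}.$$
Multiply $f_2-f_1$ by both denominators. This gives a tame polynomial $P$ in the entries outside $\widehat F$ that vanishes on all matrices of rank at most $r$. Moreover, $P(Y)$ is $\eta$ times a nonzero tame polynomial in $\theta$.

Apply Lemma 2 with $\delta=2^{-2n}$, and take a union bound over $\widehat F$. With probability at least $0.99$, every such $P$ satisfies $|P(Y)|\ge\eta2^{-n^{O(1)}}$ and has gradient at most $2^{n^{O(1)}}$ within distance $1$ of $Y$. Then the data outside $\widehat F$ are farther than $2^{1-b}$ from every matrix of rank at most $r$, provided that $c'$ is large.

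So $S\cup\{e_0\}$ contains a dense set with probability at least $(0.4-0.01)\cdot\frac23>\frac15$. ∎

We use two standard average-case assumptions. In the *planted model* $(\nu,p,k,q)$, a random set of $k$ out of $\nu$ vertices is chosen. Pairs inside this set are edges with probability $q$, and other pairs with probability $p$, independently. The task is to distinguish this graph from $G(\nu,p)$.

The planted clique conjecture, in the form used in [18], says that this is impossible in polynomial time for $q=1$, any fixed $p\in(0,1/2]$, and $k=\nu^{1/3}$. The planted dense subgraph conjecture (see [19], [20]) includes the same assertion for $p=\nu^{-1/2}$, $q=\nu^{-1/4}$ and $k=\nu^{1/3}$.

**Theorem 5 (Hardness of Robust Completion).** Fix $r\ge2$.

(i) Unless NP = RP, there is no efficient locator for the pairs $(\Omega,s)$ in which $\Omega$ tolerates $s$ errors.

(ii) Assume the planted clique conjecture, and fix any integer $K\ge1$. There is no efficient locator for the pairs $(\Omega,s)$ in which $\Omega$ tolerates $Ks$ errors and passes the test for $Ks$.

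(iii) Under the planted dense subgraph conjecture, the conclusion of (ii) holds with $K=\lceil n^\epsilon\rceil$ for some $\epsilon>0$.

*Proof.* (i) Use the graph and parameters of Theorem 4(i), with the loop as the protected edge and $s_0=s$. Every dense set of unprotected edges has at least $s+2$ edges, so $\Omega$ tolerates $s$ errors by Lemma 5. If there is a $k$-clique through $x$, then together with the loop it is a minimal dense set. Lemma 7 finds a dense set of at most $s+1$ edges, which contains a $k$-clique.

(ii) and (iii). Put $\lambda=r+1$ and $K'=\lambda K$. We solve the planted problem whenever
$$K'\le\nu,\qquad kq\ge20\log_2\nu,\qquad q\ge100K'p. \tag{7}$$
Take $\kappa=\lfloor kq/4\rfloor$, $s_0=\kappa k$, $s=\lambda s_0$ and $t=\nu^4$. Then $\kappa\ge4\log_2\nu$ and $\kappa\ge20K'kp$. Let $H$ be the planted set, with $H=\emptyset$ for $G(\nu,p)$.

Consider a nonempty vertex set $R$ disjoint from $H$, with $|R|\le(K'+1)k$. At most $(K'+2)k|R|$ pairs inside $H\cup R$ meet $R$. The probability that at least $\kappa|R|$ of them are edges is at most
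$$\left(\frac{\mathrm e\,(K'+2)kp}{\kappa}\right)^{\kappa|R|}\le2^{-\kappa|R|}\le\nu^{-4|R|}.$$
With probability $1-o(1)$, this happens for no such $R$.

A dense set of at most $(K'+1)s_0$ edges has fewer than $(K'+1)k$ vertices. By the bound above, its edges inside $H$ still form a dense set. In particular, $G(\nu,p)$ has no dense set of this size.

In the planted model, $H$ spans more than $\kappa k$ edges with probability $1-o(1)$, by a Chernoff bound. List the edges of the graph as $e_1,e_2,\dots$. Let $j$ be the first index for which $e_1,\dots,e_j$ contain a dense set inside $H$. A minimal such set contains $e_j$ and has at most $s_0+1$ edges. Also, $e_1,\dots,e_{j-1}$ contain no dense set of at most $(K'+1)s_0$ edges, and $(K'+1)s_0\ge Ks+1$.

Build the pattern from $e_1,\dots,e_j$ with $e_j$ protected. By Lemma 5, it tolerates $Ks$ errors and passes the test for $Ks$. Lemma 7 then finds a dense set of at most $s_0+1$ edges with constant probability. We try every $j$ repeatedly, and report "planted" if such a set is found. This distinguishes the two models with probability $1-o(1)$.

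For (ii), take $q=1$ and $p=1/(100K')$. For (iii), the patterns have $n\le\nu^{c_6}$ for large $\nu$, so it suffices to run the argument with $K=\lceil\nu^{c_6\epsilon}\rceil$. Then (7) holds for small $\epsilon$. ∎

**Remark 4.** In these instances each column has at most one noisy entry, and each row has at most $r+1$. If the noisy positions were revealed, Lemma 4 would complete the matrix by linear algebra. For $K\ge2$, the decoding is unique even for noise that depends arbitrarily on the matrix.

The restriction $r\ge2$ cannot be dropped. The last proof uses tree packing in the manner of Karger's minimum-cut algorithm [21].

**Theorem 6 (Rank One).** Let $r=1$. Then $\Omega$ tolerates $s$ errors if and only if its bipartite graph is $(s+2)$-edge-connected. In that case, for every $W$ with at most $s$ nonzero entries and almost every $X$, polynomially many arithmetic operations recover $X$.

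*Proof.* In rank one, finite and unique completability are both equivalent to connectivity [5]. This gives the first claim.

By the Nash-Williams–Tutte theorem, the graph has $\lfloor(s+2)/2\rfloor>s/2$ edge-disjoint spanning trees, and they can be found in polynomial time. One of them has at most one noisy entry. If it has one, the cut defined by that entry contains a noiseless entry, so a single exchange gives a noiseless spanning tree.

Complete the data from each of the trees and from each tree obtained by a single exchange, skipping trees that contain a zero. One of these candidates is $X$. By Theorem 1, it is the only one with at most $s$ mismatches. ∎

## VIII. Conclusions

On every deterministic pattern, errors that carry finite information about a generic low-rank matrix need the same samples as erasures, plus one redundant entry. The rank and the number of errors need not be known, provided the noiseless entries meet the condition of Theorem 2. In rank one this limit can be checked and attained efficiently. In every higher rank it can be neither checked nor approached efficiently, under the stated assumptions.

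Theorem 5 concerns algorithms that succeed for almost every noise value, which is the form of the guarantee in [1]. Its hard noise values are small and depend on the matrix, and they fill an open set of small measure. It does not exclude algorithms that succeed only with high probability over independent random noise, and it says nothing about random patterns. Whether such algorithms can attain the limit of Theorem 1 on every pattern remains open.
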